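# The critical reset capacity of a self-exciting network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a connected network of $n$ nodes under mutually exciting attacks. At the rings of a Poisson clock of rate $v$, the defender may reset the intensity of one node. We assume an exponential kernel and a symmetric excitation matrix with constant row sums and edge weights bounded below, and that the undefended intensity grows at rate $\gamma>0$. Poissonian resetting needs capacity $\gamma n$ to keep the long-run loss finite, and so does threshold resetting with alarms served in random order. On networks with small separators, such as lattice boxes and planar graphs, we prove that the critical capacity over all policies is asymptotic to $\gamma(n+\mathrm{oct})/(2\log n)$, where $\mathrm{oct}$ is the least number of nodes whose deletion makes the graph bipartite. A schedule that never observes the attacks attains it. Without the separator assumption, sublinear capacity suffices exactly when the treewidth is sublinear. On boxes in $\mathbb Z^d$ we also find the asymptotic value of the long-run control problem when the price of capacity is a power of $n$.

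## 1. Introduction

Cyber attacks cluster in time and spread between connected systems [2]. Multivariate Hawkes processes [11] describe both effects and have been fitted to breach data [3]. An organisation facing such attacks has many systems to protect, while its response team can restore only so many of them per day. It must decide how much response capacity to maintain and how to use it.

For a single system, Callegaro, Çetin and D'Auria [7] model an intervention as a reset of the attack intensity, triggered when the intensity reaches a threshold. They compute the invariant measure and optimise the threshold in an example with exponential jumps. In their model a reset is available whenever it is wanted, and it removes all the excitation. In a network served by one team, resets have to wait their turn, and a restored node is excited again by its neighbours. Below some *critical capacity*, no policy keeps the long-run loss finite. This paper determines that capacity.

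We work with exponential kernels and symmetric, connected networks in which edge weights are bounded below and every attack produces the same total mean excitation (Assumption 2.1). Without intervention the mean intensity grows like $e^{\gamma t}$, with $\gamma>0$. Resets are instantaneous and affect one node at a time.

There are two natural benchmarks: exogenous Poissonian resetting [10], and the endogenous threshold rule of [7] with alarms served in random order. Both need capacity $\gamma n$, whatever the threshold (Proposition 2.1). Our main result, Theorem 2.1, shows that on a graph $G$ with small separators the critical capacity over all policies is
$$
(1+o(1))\,\frac{\gamma\,(n+\mathrm{oct}(G))}{2\log n},
$$
where $\mathrm{oct}(G)$ is the odd cycle transversal number. Above this value, a fixed cyclic schedule gives a finite loss rate and a unique invariant distribution. Below it, the number of attacks grows exponentially, almost surely, under every policy. On these networks, monitoring the intensities therefore does not lower the critical capacity to first order, whereas the order of the resets saves a factor of order $\log n$.

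Theorem 2.2 drops the separator assumption and shows that the critical capacity is $o(n)$ if and only if the treewidth is $o(n)$. Section 5 treats the trade-off between capacity and losses on boxes in $\mathbb Z^d$. The optimal loss exponent is piecewise linear, with infinitely many jumps accumulating at the critical capacity.

The proofs rest on an evasion game. Excitation moves like a random walk and survives by dodging resets. Each move it is forced to make within a quick succession of resets costs it a factor of about $1/v$. We compute exactly how many resets are needed to force $k$ moves, and this is where odd cycles enter.

The closest work on networks concerns the curing of SIS epidemics, from which we take the form of the budget constraint. Borgs, Chayes, Ganesh and Saberi [4] show that expanders need a linear budget. Drakopoulos, Ozdaglar and Tsitsiklis [8, 9] prove that, for bounded degrees, fast extinction with a sublinear budget is possible exactly when the cutwidth is sublinear. Curing along a linear ordering is also studied in [13]. Theorem 2.2 is the counterpart of that dichotomy, and its upper bound borrows the idea of a sweep. The dynamics differ, because SIS infection saturates and Hawkes intensities do not. On a path, a budget of order $\log n$ cures the epidemic quickly [8], while we need order $n/\log n$.

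Simultaneous pulses of curing save a constant factor in a mean-field SIS model [14]. For Hawkes processes, [15] optimises a single budgeted intervention on a network, and [16] treats discounted dispatching with resets. The function $f_r$ in our analysis of the game is the work function of a metrical task system [5]. We know of no earlier counterpart of Theorems 2.1 and 5.1.

Section 2 sets up the model, states the main theorems and solves the game. Section 3 constructs stabilising schedules, and Section 4 proves the lower bounds. Section 5 treats the control problem. The longer proofs are in Appendix A.

## 2. Self-exciting networks with resetting

Fix $\alpha\ge0$, $\beta>0$, $w>\alpha$ and $w_0>0$, and put $\gamma=w-\alpha$. Attacks carry i.i.d. damages $Z$ with mean $\mu_Z\in(0,\infty)$, and marks $\xi=\ell(Z)>0$ with $\mathbb E\xi=1$ and $\mathbb E\xi^2<\infty$. These data stay fixed as $n\to\infty$, and constants $c,C$ may depend on them. The following assumption is in force throughout.

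**Assumption 2.1.** $W=(w_{ij})$ is a symmetric nonnegative matrix indexed by a set $V$ of $n\ge2$ nodes. Each row sums to $w$. Each off-diagonal entry is either zero or at least $w_0$, and the graph $G$ of nonzero off-diagonal entries is connected.

Degrees are thus at most $\Delta=w/w_0$. Diagonal entries are allowed, so every connected graph with this degree bound carries such a matrix.

Node $i$ is attacked with intensity $\Lambda_i=\beta+X_i$. An attack on $i$ with mark $\xi$ raises each $X_j$ by $w_{ij}\xi$, and between events $\dot X=-\alpha X$. Attacks are generated by thinning Poisson random measures, and $X_0=0$ unless stated otherwise. A *reset* of $i$ sets $X_i$ to zero.

An independent Poisson clock rings at rate $v$, the *capacity*. A *policy* resets at most one node at each ring, using the whole past and independent randomisation. This covers all predictable reset rates $r_i(t)$ with $\sum_i r_i(t)\le v$. A *cyclic schedule* takes its targets from a fixed periodic list.

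Let $N(t)$ be the total number of attacks up to time $t$, and let $|\cdot|$ be the $\ell^1$ norm. The attack rate per node of a policy is
$$
a=\limsup_{t\to\infty}\frac{\mathbb E N(t)}{nt}=\beta+\limsup_{t\to\infty}\frac1{nt}\int_0^t\mathbb E|X_s|\,ds .
$$
Its long-run expected loss per unit time is $\mu_Zna$.

**Definition 2.1.** Let $a_*(v)$ be the infimum of $a$ over all policies. The *critical capacity* is $v_c=\inf\{v:a_*(v)<\infty\}$. The network is *overwhelmed* at capacity $v$ if, under every policy, $\liminf_{t\to\infty} t^{-1}\log N(t)>0$ almost surely.

Rings may be ignored at random, so $a_*$ is nonincreasing. If the network is overwhelmed at $v$, then $v\le v_c$.

Put $M=W-\alpha I$, so that $M\mathbf 1=\gamma\mathbf 1$. Let $\Phi(s,t)$ be the propagator of $\dot x=Mx$ in which the targeted coordinate is set to zero at each reset in $(s,t]$. If $X_0=x$ and $\mathcal M$ is the compensated sum of the jumps caused by attacks, then pathwise
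$$
X_t=\Phi(0,t)x+\int_{(0,t]}\Phi(s,t)\,(\beta w\mathbf 1\,ds+d\mathcal M_s). \tag{2.1}
$$
For a fixed network, capacity and horizon $T$, there is a constant $C$, independent of $x$ and of the policy, such that
$$
\mathbb E\sup_{t\le T}|X_t-\Phi(0,t)x|\le C(1+|x|)^{1/2}. \tag{2.2}
$$
Indeed, integration by parts between rings bounds the integral in (2.1) by $C(1+R)(1+\sup_{s\le T}|\mathcal M_s|)$, where $R$ is the number of rings in $(0,T]$. Since $X$ is dominated by the process without resets, $\mathbb E|\mathcal M_T|^2\le C(1+|x|)$. The Doob and Cauchy–Schwarz inequalities give (2.2).

### 2.1. Motivating example

A *static allocation* resets node $i$ with a fixed probability $p_i$, independently at each ring. The *threshold rule* with level $A>\beta$ resets a node chosen uniformly among those with $\Lambda_i\ge A$, if there are any.

**Proposition 2.1.** *If $v<\gamma n$, every static allocation and every threshold rule has $a=\infty$. If $v>\gamma n$, the uniform allocation and every threshold rule have $a<\infty$.*

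*Proof.* See Appendix A.1. ∎

Here is an informal reason why one can do better. Take two adjacent nodes with large intensities and reset them at consecutive rings. The first is excited again only during a gap of length about $1/v$, so a fraction of order $1/v$ of the excitation remains. Each further alternating reset gains another factor $1/v$, which growth takes time $\gamma^{-1}\log v$ to undo. On a triangle, each further factor costs two resets, since the excitation can move to the node that will be reset last.

### 2.2. The critical capacity

Let $\mathrm{oct}(G)$ be the least number of nodes whose deletion leaves a bipartite graph, and put
$$
\kappa(G)=\tfrac12\big(n+\mathrm{oct}(G)\big).
$$

**Definition 2.2.** A sequence of graphs has *small separators* if there are $C,\nu>0$ such that, for each graph and each $m\ge1$, one can delete at most $Cnm^{-\nu}$ nodes so that every remaining component has at most $m$ nodes.

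Examples are lattice boxes and tori of fixed dimension, planar graphs [12], and graphs with a fixed excluded minor [1].

**Theorem 2.1.** *Let Assumption 2.1 hold and fix $\varepsilon\in(0,1)$.*

1. *For large $n$, every network is overwhelmed at capacity $(1-\varepsilon)\gamma n/(2\log n)$.*
2. *Along a sequence of networks with small separators,*
$$
v_c\sim\frac{\gamma\,\kappa(G)}{\log n}.
$$
*More precisely, for large $n$ the network is overwhelmed at capacity $(1-\varepsilon)\gamma\kappa(G)/\log n$. At capacity $(1+\varepsilon)\gamma\kappa(G)/\log n$, some cyclic schedule has $a<\infty$, and under it the pair consisting of $X$ and the position in the list has a unique invariant distribution.*

Thus $v_c\log n/(\gamma n)$ tends to $1/2$ on trees and on boxes in $\mathbb Z^d$, and no networks do better. On boxes of the triangular lattice it tends to $2/3$: deleting one of the three colour classes leaves a bipartite graph, and disjoint triangles cover almost all nodes.

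Write $\mathrm{tw}(G)$ for the treewidth.

**Theorem 2.2.** *Along any sequence of networks satisfying Assumption 2.1, $v_c=o(n)$ if and only if $\mathrm{tw}(G)=o(n)$. More precisely:*

1. *If $\mathrm{tw}(G)=o(n)$, then for every $r>0$ there are cyclic schedules at capacity $rn$ with $\limsup_n a\le\beta+4\beta w r^{-1}e^{2\gamma/r}$.*
2. *For every $c>0$ there is $c'>0$ such that every sufficiently large network with $\mathrm{tw}(G)\ge cn$ is overwhelmed at capacity $c'n$.*

Both theorems are proved in Sections 3 and 4.

### 2.3. An evasion game

An *evasion* of a list of nodes $i_1,\dots,i_s$ is a sequence $z_1,\dots,z_s$ with $z_r\ne i_r$ for all $r$. Its *length* is $\sum_r\mathrm{dist}(z_r,z_{r+1})$. The list *forces $k$ moves* if every evasion has length at least $k$. Let $s_k(G)$ be the least number of entries of such a list.

**Proposition 2.2.** *For a connected graph with $n\ge2$ nodes and $k\ge1$,*
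$$
s_k(G)=kn-\max\sum_{l=1}^{k-1}|I_l|, \tag{2.3}
$$
*where the maximum is over independent sets $I_1,\dots,I_{k-1}$ with $I_l\cap I_{l+1}=\emptyset$. Some optimal list contains each node at most $k$ times. Moreover,*
$$
k\,\kappa(G)\le s_k(G)\le n+(k-1)\kappa(G). \tag{2.4}
$$

*Proof.* Given a list, put $f_0=0$ and $f_r(z)=\min_{y\ne i_r}\{f_{r-1}(y)+\mathrm{dist}(y,z)\}$. The shortest evasion has length $\min_z f_s(z)$. Each $f_r$ is $1$-Lipschitz. Hence $f_r=f_{r-1}$ away from $i_r$, and
$$
f_r(i_r)=1+\min_{j\sim i_r}f_{r-1}(j).
$$
The value at $i_r$ therefore rises by $0$, $1$ or $2$.

Let $I_l$ be the set of nodes whose value jumps from $l-1$ to $l+1$. At such a jump all neighbours have value $l$, so $I_l$ is independent. Nodes of $I_l$ take the value $l+1$, so $I_l\cap I_{l+1}=\emptyset$. If the list forces $k$ moves, each node appears in it at least once for each value in $\{0,\dots,k-1\}$ that it takes. This proves "$\ge$" in (2.3).

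Conversely, take admissible sets and put $I_0=I_k=\emptyset$. In round $l=0,\dots,k-1$, list first $V\setminus(I_l\cup I_{l+1})$ and then $I_{l+1}$. Suppose that before the round $f\ge l$ everywhere and $f\ge l+1$ on $I_l$. After its first part, $f\ge l+1$ outside $I_{l+1}$. After its second part, $f\ge l+2$ on $I_{l+1}$, because this set is independent. By induction the list forces $k$ moves. Round $l$ has $n-|I_l|$ distinct entries, which proves (2.3) and the claim about multiplicities.

The largest union of two disjoint independent sets has size $b=n-\mathrm{oct}(G)$, and $\kappa(G)=n-b/2$. Summing $|I_l|+|I_{l+1}|\le b$ over $0\le l<k$ gives $\sum_l|I_l|\le kb/2$. Alternating two optimal sets, the larger first, gives $\sum_l|I_l|\ge(k-1)b/2$. This proves (2.4). ∎

## 3. Sufficient conditions for a finite loss rate

Consider the walk that takes steps at rate $w$, going from $i$ to $j$ with probability $w_{ij}/w$, and is killed when its current node is reset. Before killing, its generator is $M-\gamma I$. Thus $e^{-\gamma(t-s)}\Phi(s,t)_{ji}$ is its transition probability from $i$ to $j$, given the resets. For $v>\gamma$ put
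$$
\rho=\frac v{v-\gamma},\qquad q=\frac w{v-\gamma},
$$
and let $\mathbb P'$ be the law under which the clock has rate $v-\gamma$. A *gap* is the interval between a ring and the preceding ring, or time $0$. If $Y$ counts the steps in $l$ given consecutive gaps, then
$$
\mathbb P'(Y\ge k)\le\mathbb E'\binom Yk=q^k\binom{l+k-1}k\le(lq)^k. \tag{3.1}
$$

**Lemma 3.1.** *Let $v>\gamma$. Suppose that under a cyclic schedule, from any node and any position in the list, the walk survives $L$ rings with $\mathbb P'$-probability at most $\rho^{-L}/2$. Then*
$$
a\le\beta+2\beta qL\rho^L,
$$
*and the pair $(X,\text{position})$ has a unique invariant distribution.*

*Proof.* Let $\zeta$ be the lifetime of the walk and $\tau_j$ the ring times, with $\tau_0=0$. Exponential tilting of the gaps and the Markov property give, from any start,
$$
\mathbb E\int_0^\zeta e^{\gamma u}du=\sum_{j\ge0}\frac{\mathbb E[e^{\gamma\tau_j};\zeta>\tau_j]}{v-\gamma}=\sum_{j\ge0}\frac{\rho^j\,\mathbb P'(\zeta>\tau_j)}{v-\gamma}\le\frac{2L\rho^L}{v-\gamma}. \tag{3.2}
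$$
Given the clock, the martingale term in (2.1) has mean zero. Integrating over the time $s$ in (2.1) gives the bound on $a$.

By the branching property, $X$ is the sum of the progeny of $X_0$ and a process started from zero. Given $X_0$, the mean of the first part is integrable in time by (3.2), and its exponential growth rate is at most $\gamma$ on every interval. It therefore tends to zero.

Now extend the clock, the attack noise and a uniformly distributed position to all real times. The processes started from zero at time $-t$ increase with $t$, and their means are bounded by (3.2). Their limit is a stationary solution. Any invariant law has a uniform position marginal, so by the previous paragraph it equals the law of this solution. ∎

**Proposition 3.1.** *Consider networks with small separators and capacities $v\asymp n/\log n$. Suppose that, for a fixed $k\ge1$,*
$$
\limsup_n\frac{\gamma s_k(G)}{v\log n}<k .
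$$
*Then for large $n$ there are cyclic schedules that satisfy the hypothesis of Lemma 3.1 and have $\log a\le\gamma s_k(G)/v+o(\log n)$.*

*Proof.* Fix a small $\varepsilon>0$ and an integer $p\ge2$, and put $m=n^\varepsilon$. Choose $S$ with $|S|\le Cn^{1-\nu\varepsilon}$ such that the components of $G-S$ have at most $m$ nodes. Fix an integer $K>(k+2)/(\nu\varepsilon)$ and let $F$ be the set of nodes within distance $K$ of $S$. Then $|F|=O(n^{1-\nu\varepsilon})$.

Take the optimal list of Proposition 2.2. For each component $B$ of $G-S$, call the sublist of entries in $B$ the *burst* of $B$. It has at most $km$ entries. Use every $p$-th ring to cycle through $F$, and the other rings to cycle through the concatenation of the bursts. This is a cyclic schedule. Put
$$
L_1=\Big\lceil\frac{p(s_k+km)}{p-1}\Big\rceil+p,\qquad L_2=Kp|F|,\qquad L=L_1+L_2 .
$$
Any $L_1$ consecutive rings contain a complete burst of each component. Note that $q=n^{-1+o(1)}$. There are two ways for the walk to survive $L$ rings.

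*The walk avoids $S$ up to ring $L_1$.* It then stays in its initial component $B$ up to that ring. Its positions at the resets of the burst of $B$ extend to an evasion of the whole optimal list, by standing still at the entries outside $B$. So it takes at least $k$ steps during that burst, which spans at most $2km$ gaps. By (3.1), this has probability at most $(2kmq)^k=n^{-(1-\varepsilon)k+o(1)}$.

*The walk visits $S$ in gap $j\le L_1$.* Split rings $j,\dots,j+L_2-1$ into $K$ consecutive runs, each of which resets all of $F$. If the walk took fewer than $K$ steps in the corresponding gaps, it would remain in $F$ and stand still throughout one run, and so be killed. By (3.1) and a union bound, this case has probability at most $L_1(L_2q)^K\le n^{-k}$ for large $n$.

Since $n\le s_k\le kn$,
$$
\log\rho^L=\Big(\frac p{p-1}+o(1)\Big)\frac{\gamma s_k}v .
$$
Lemma 3.1 therefore applies when $\varepsilon$ is small and $p$ is large. Letting $p$ grow sufficiently slowly with $n$ gives the bound on $a$. ∎

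*Proof of the upper bound in Theorem 2.1(2).* By (2.4), $s_k\le(k+1)\kappa(G)$. At capacity $(1+\varepsilon)\gamma\kappa(G)/\log n$, Proposition 3.1 applies with any $k>1/\varepsilon$. ∎

*Proof of Theorem 2.2(1).* A graph with degrees at most $\Delta$, where $\Delta\ge2$, and with $\mathrm{tw}+1<n$ has bandwidth at most $6n/\log_\Delta(n/(\mathrm{tw}+1))$ [6, Theorems 4 and 5]. So the nodes can be labelled $1,\dots,n$ with adjacent labels differing by at most $b=o(n)$. Reset them cyclically in this order.

Any $L=2n$ consecutive rings contain a complete sweep $1,\dots,n$. A walk that survives it is ahead of the sweep at the first reset and behind it at the last. It must therefore step out of some node $i$ during one of the $b$ gaps preceding the reset of $i$.

Condition on the past at the start of the sweep, or at any step during it. The next step has this property with probability at most $bq$. The expected number of these conditioning times is at most $1+nq$. Hence the survival probability is at most $bq(1+nq)$, which tends to zero when $v=rn$. Since $\rho^L\to e^{2\gamma/r}$ and $qL\to2w/r$, Lemma 3.1 gives the claim. ∎

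## 4. Lower bounds for arbitrary policies

We first remove the attack noise from the problem. Let $\varphi(T)$ be the minimum of $|\Phi(0,T)\mathbf 1|$ over all choices of targets at the rings in $(0,T]$. It depends only on the clock.

**Lemma 4.1.** *If $\sup_{T\ge1}\mathbb E\log\varphi(T)=\infty$, the network is overwhelmed.*

*Proof.* See Appendix A.2. ∎

Let $v,T\ge1$. The $R$ rings cut $(0,T]$ into intervals of lengths $g_0,\dots,g_R$. Put
$$
D=\sum_{r=0}^R\Big(1+\log^+\frac1{vg_r}\Big).
$$
For $u<1$ we have $\mathbb P(vg_r<u\mid R)\le Ru/(vT)$. Each summand thus has conditional $L^2$ norm at most $C(1+R/(vT))$, and so
$$
\mathbb E D^2\le C(vT)^2. \tag{4.1}
$$

For $B\subset V$, let $M_B$ be the principal submatrix and $\gamma_B$ its largest eigenvalue. The Rayleigh quotient of the constant vector gives
$$
\gamma-\frac1{|B|}\sum_{i\in B,\,j\notin B}w_{ij}\le\gamma_B\le\gamma. \tag{4.2}
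$$
If $B$ is connected and $|B|\le K$, then
$$
(e^{M_Bg})_{ij}\ge c_K\,e^{\gamma_Bg}(g\wedge1)^{\mathrm{dist}_B(i,j)},\qquad g>0. \tag{4.3}
$$
For $g\le1$, keep one shortest path in the series for $e^{-\alpha g}e^{W_Bg}$. For $g>1$, write $e^{M_Bg}=e^{M_B/2}e^{M_B(g-1)}e^{M_B/2}$ and note that the entries of the middle factor sum to at least $e^{\gamma_B(g-1)}$.

**Proposition 4.1.** *There are constants $C$ and $C_K$ such that the network is overwhelmed at capacity $v\ge1$ in each of the following cases.*

1. *$v(2\log v+C)<\gamma n-2w$.*
2. *$v(\log v+C_K)<\sum_B\kappa(B)\gamma_B$, for some family of disjoint connected induced subgraphs $B$ with $2\le|B|\le K$.*

*Proof.* (1) Extra resets decrease $\Phi$, so we may assume that every ring has a target. Put $x(t)=\Phi(0,t)\mathbf 1$ and $\Psi=\sum_j\log x_j$. Let $m_r$ be the midpoint of the interval of length $g_r$, and let $i$ be the node reset between $m_{r-1}$ and $m_r$. Between these times, symmetry and the inequality $u+1/u\ge2$ give
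$$
\frac d{dt}\sum_{j\ne i}\log x_j\ge\sum_{j,l\ne i}M_{jl}\frac{x_l}{x_j}\ge\sum_{j,l\ne i}M_{jl}\ge\gamma(n-1)-w .
$$
Moving to a neighbour before the reset and returning after it gives
$$
x_i(m_r)\ge\tfrac14w_0^2\,g_{r-1}g_r\,e^{-\alpha(m_r-m_{r-1})}x_i(m_{r-1}). \tag{4.4}
$$
Before $m_0$ and after $m_R$ we have $\dot\Psi\ge\gamma n$. Summing these bounds and using $n\log|x|\ge\Psi$, we obtain
$$
n\log\varphi(T)\ge(\gamma n-2w)T-2R\log v-CD .
$$
Take expectations and apply (4.1) and Lemma 4.1.

(2) Fix the targets, and let $R_B$ of them lie in $B$. Take a shortest evasion of these within $B$, of length $J_B$. By (2.4), $\kappa(B)J_B\le R_B$.

Multiply the entries (4.3) along this evasion, standing still before the first reset in $B$ and after the last. The time between consecutive resets in $B$ is at least the length $g$ of the gap preceding the later one, and $g\wedge1\ge v^{-1}(vg\wedge1)$. Thus
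$$
\log|\Phi(0,T)\mathbf 1|\ge\gamma_BT-J_B\log v-C_K(R_B+1)-K\sum_{\text{rings used in }B}\log^+\frac1{vg}.
$$
Multiply by $\kappa(B)\le K$ and sum over $B$. Each ring is used in at most one $B$, so
$$
\Big(\sum_B\kappa(B)\Big)\log\varphi(T)\ge T\sum_B\kappa(B)\gamma_B-R\log v-C_K(D+n).
$$
We conclude as in (1). ∎

*Proof of the lower bounds in Theorem 2.1.* Part (1) follows from Proposition 4.1(1).

For part (2), fix $K$ and delete a set $S$ with $|S|\le CnK^{-\nu}$, leaving components of at most $K$ nodes. Let $B$ range over the components with at least two nodes. At most $\Delta|S|$ components are single nodes, and a union of induced bipartite subgraphs of distinct components is induced and bipartite. Hence
$$
\kappa(G)\le\sum_B\kappa(B)+(1+\Delta)|S| .
$$
By (4.2) and $\kappa(B)\le|B|$, we also have $\sum_B\kappa(B)(\gamma-\gamma_B)\le w|S|$. Therefore
$$
\sum_B\kappa(B)\gamma_B\ge\gamma\kappa(G)-CnK^{-\nu}.
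$$
Since $\kappa(G)\ge n/2$, the right side exceeds $(1-\varepsilon/2)\gamma\kappa(G)$ for a large fixed $K$. Proposition 4.1(2) then applies for large $n$. ∎

*Proof of Theorem 2.2(2).* See Appendix A.3. Applied along subsequences, this part and part (1) give the stated equivalence. ∎

## 5. An explicit control problem

In this section $G$ is the box $\{1,\dots,l\}^d$ with nearest-neighbour edges, where $d$ is fixed and $n=l^d\to\infty$. The weights may be any that satisfy Assumption 2.1. We write the capacity as
$$
v=\frac{\gamma n}{\sigma\log n}.
$$
By Theorem 2.1, large networks are overwhelmed when $\sigma>2$.

**Theorem 5.1.** *Let $k\ge1$ be an integer and $\frac{2(k-1)}k<\sigma<\frac{2k}{k+1}$. Then, on these boxes,*
$$
\lim_{n\to\infty}\frac{\log a_*(v)}{\log n}=\frac{(k+1)\sigma}2,
$$
*and cyclic schedules attain this exponent.*

*Proof.* By (2.4), $\gamma s_k/(v\log n)\le(k+1)\sigma/2<k$, so Proposition 3.1 gives the upper bound. The lower bound is proved in Appendix A.4. ∎

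As $\sigma$ crosses $2k/(k+1)$, the exponent jumps from $k$ to $k+k/(k+1)$. We make no claim at the jump points themselves.

Following the criterion of [7], we now add the cost of the defence to the long-run loss. If a unit of capacity costs $c_n$ per unit time, the value of the problem is
$$
\mathcal V_n=\inf_{v>0}\big\{c_nv+\mu_Z\,n\,a_*(v)\big\}.
$$
For $\theta>0$ define
$$
\chi(\theta)=\max_{j\ge1}\frac{2\min(j,\theta)}{j+1}\in(0,2). \tag{5.1}
$$

**Corollary 5.1.** *If $c_n=n^\theta$ with $\theta>0$, then, on these boxes,*
$$
\mathcal V_n\sim\frac{\gamma\,n^{1+\theta}}{\chi(\theta)\log n}.
$$

*Proof.* Take $\sigma$ and $k$ as in Theorem 5.1.

Suppose $\sigma<\chi(\theta)$, and let $j$ attain the maximum in (5.1). Then $k\le j$ and $(k+1)\sigma/2<\theta$. The loss at this capacity is therefore $o(c_nv)$.

Suppose $\sigma>\chi(\theta)$. Then $\min(k,\theta)<(k+1)\sigma/2<k$, so $(k+1)\sigma/2>\theta$. The loss at this and every smaller capacity exceeds $n^{1+\theta}$ for large $n$.

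Let $\sigma$ tend to $\chi(\theta)$ from both sides. ∎

## Appendix A. Proofs

### A.1. Proof of Proposition 2.1

Under a static allocation, $y=\mathbb EX$ solves $\dot y=M'y+\beta w\mathbf 1$, where $M'=M-v\,\mathrm{diag}(p)$ is symmetric. Jensen's inequality for the spectral measure gives $\langle\mathbf 1,e^{tM'}\mathbf 1\rangle\ge ne^{(\gamma-v/n)t}$, with equality for the uniform allocation. This proves both claims about static allocations.

Under a threshold rule, the mean amount removed at a ring is at least $|X|/n-(A-\beta)$. Hence $\frac d{dt}\mathbb E|X|\le(\gamma-v/n)\mathbb E|X|+\beta wn+v(A-\beta)$, and $a<\infty$ if $v>\gamma n$.

Let $v<\gamma n$ and choose $T$ with $e^{(\gamma-v/n)T}=3$. Start the threshold rule and the uniform allocation from $x$. Couple them so that they agree until a ring finds some node below the threshold.

For the uniform allocation, (4.3) with $B=V$ bounds all coordinates of $\Phi(0,\tau-)x/|x|$ from below, at all rings $\tau\le T$, by a positive random variable that does not depend on $x$. By (2.2), the two processes agree on $[0,T]$ with probability tending to one as $|x|\to\infty$. For the uniform allocation, $|\Phi(0,T)x|/|x|$ is at most $e^{\gamma T}$ and has mean $3$. So there is $x_0$ such that the threshold rule has $\mathbb E_x|X_T|\ge2|x|$ whenever $|x|\ge x_0$. For all $x$, it follows that
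$$
\mathbb E_x\big[|X_T|-2x_0\big]\ge2\big(|x|-2x_0\big).
$$
Started from zero, the process has $|X_T|>2x_0$ with positive probability. Iterating on this event shows that $\mathbb E|X_{jT}|$ grows exponentially. Since $\mathbb EN(t)\ge\mathbb E|X_t|/w$, we get $a=\infty$. ∎

### A.2. Proof of Lemma 4.1

Here constants may depend on the network and on $v$. By (4.3) with $B=V$, we have $e^{Mg}x\ge c(g\wedge1)^n|x|\,e^{Mg}\mathbf 1$ for $x\ge0$. Apply this with $g=\tau_1\wedge T$, where $\tau_1$ is the first ring. For every choice of targets,
$$
|\Phi(0,T)x|\ge2e^\Gamma|x|,\qquad\Gamma=\log\big(\tfrac c2(\tau_1\wedge1)^n\varphi(T)\big).
$$
Choose $T\ge1$ with $\mathbb E\Gamma=2\mu>0$. Since $\Gamma$ is bounded above, it is integrable. By (2.2) and Markov's inequality, for $|x|\ge1$ and every policy,
$$
\mathbb P_x\big(|X_T|<e^\Gamma|x|\big)\le\psi(|x|),\qquad\psi(u)=\mathbb P\big(\Gamma<-\tfrac14\log u\big)+Cu^{-1/4}.
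$$

Successive windows of length $T$ give i.i.d. copies $\Gamma_j$ of $\Gamma$. Choose $b\ge0$ such that
$$
\Gamma_1+\dots+\Gamma_j\ge\mu j-b\quad\text{for all }j
$$
with probability at least $3/4$. Say that window $j$ fails if $|X_{jT}|<e^{\Gamma_j}|X_{(j-1)T}|$. Conditioning at the start of the first failing window shows that, for large $|x|$, the probability that the displayed event holds and some window fails is at most $\sum_{j\ge0}\psi(|x|e^{\mu j-b})$. By integrability of $\Gamma$, this is below $1/4$ once $|x|\ge x_0$, for some $x_0$.

From such states, the event $E=\{\liminf_jj^{-1}\log|X_{jT}|\ge\mu\}$ therefore has probability at least $1/2$. From any state, a window with no rings and enough baseline attacks leads to $|X|\ge x_0$, and its probability is bounded below. So $\mathbb P(E\mid\mathcal F_{jT})\ge c>0$ for all $j$, and Lévy's zero–one law gives $\mathbb P(E)=1$.

Finally, $|X_t|\le w\sum_{l\le N(t)}\xi_l$. By the strong law of large numbers and monotonicity, $N(t)$ also grows exponentially. ∎

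### A.3. Proof of Theorem 2.2(2)

A graph is an *$\varepsilon$-expander* if every set $Q$ containing at most half its nodes has at least $\varepsilon|Q|$ neighbours outside $Q$. By [6, Theorem 6], $\mathrm{tw}(G)\le2h+2\varepsilon n$, where $h$ is the largest number of nodes of an $\varepsilon$-expander subgraph. With $\varepsilon=c/4$, we obtain such a subgraph $H$ with $h\ge\varepsilon n$ nodes. Let $\mathrm{med}(x)$ be the largest $y$ such that $x_i\ge y$ for at least $h/2$ nodes of $H$.

We shall choose $T\ge4$, and then set
$$
\delta=\min\Big\{\frac{\varepsilon^2}{6\Delta},\frac\varepsilon{6wT}\Big\},\qquad v=\frac{\delta n}{2T}.
$$
Consider a window of length $T$ with at most $\delta n$ rings, and let $U$ be the set of its targets. Let $P_t=e^{-\gamma t}e^{tM_{V\setminus U}}$, extended by zero. This is a symmetric substochastic semigroup, and $\Phi(0,T)\ge e^{\gamma T}P_T$.

A subset of $H$ with between $h/3$ and $2h/3$ nodes has at least $\varepsilon h/(3\Delta)$ outside neighbours in $H$, by expansion applied to it or to its complement. At least $\varepsilon h/(6\Delta)$ of these avoid $U$. Let $A,A'\subset H$ each have at least $h/2$ nodes. In $H-U$, the $\lceil2\Delta/\varepsilon\rceil$-neighbourhoods of $A\setminus U$ and $A'\setminus U$ then each have at least $2h/3$ nodes. They meet in a set $Q$ with $|Q|\ge h/3$.

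Both $P_1\mathbf 1_A$ and $P_1\mathbf 1_{A'}$ are at least $c_1\mathbf 1_Q$, with $c_1>0$ independent of $T$ and $n$. Since $P_t\mathbf 1_Q\le1$, its total mass decreases at rate at most $w|U|$. Consequently
$$
\langle\mathbf 1_{A'},P_T\mathbf 1_A\rangle\ge c_1^2\,\|P_{T/2-1}\mathbf 1_Q\|_2^2\ge\frac{c_1^2}n\Big(\frac h3-wT\delta n\Big)^2\ge c_2n,
$$
where $c_2=c_1^2\varepsilon^2/36$. As $A'$ is arbitrary, fewer than $h/2$ nodes of $H$ have $P_T\mathbf 1_A<c_2$. Taking $A=\{i\in H:x_i\ge\mathrm{med}(x)\}$ gives
$$
\mathrm{med}(\Phi(0,T)x)\ge c_2e^{\gamma T}\,\mathrm{med}(x).
$$
Fix $T$ so that $c_2e^{\gamma T}\ge e^2$.

In an arbitrary window, dodging each reset of $i$ as in (4.4) gives $\log\Phi(0,T)_{ii}\ge-(\alpha T+2R\log v+CD)$. Whatever the targets, $\log\mathrm{med}$ thus increases over the window by at least
$$
2\cdot\mathbf 1_{\{R\le\delta n\}}-(\alpha T+2R\log v+CD)\,\mathbf 1_{\{R>\delta n\}}.
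$$
Here $R$ is Poisson with mean $\delta n/2$, so $\mathbb P(R>\delta n)$ is exponentially small in $n$. By (4.1) and the Cauchy–Schwarz inequality, the displayed variable has mean at least $1$ for large $n$. Hence $\mathbb E\log\varphi(jT)\ge j$ for all $j$, and Lemma 4.1 applies. ∎

### A.4. Proof of the lower bound in Theorem 5.1

The intensities are now only polynomial in $n$, so we need estimates for the random process that are uniform in $v$. The *free process* on $B\subset V$ has no resets and receives no excitation from outside $B$. Started from $X|_B$ at a stopping time and driven by the same noise, it stays below $X|_B$ until the next reset in $B$. Write $y_i=\log(1+X_i)$.

**Lemma A.1.** *Let $B$ be connected, with $2\le|B|\le K$ and $\gamma_B\ge\gamma/2$, and let $\eta\in(0,1)$. There is a constant $C_\eta$, depending only on $\eta$, $K$ and the fixed data, with the following property. For every $v\ge1$ and every initial state, with probability at least $1-\eta$, the free process satisfies, for all $i,j\in B$,*
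$$
y_j(t)\ge y_i(0)-\mathrm{dist}_B(i,j)\log v-C_\eta\qquad(\eta/v\le t\le1), \tag{A.1}
$$
$$
y_j(t)\ge y_i(0)+\gamma_Bt-C_\eta\qquad(t\ge1). \tag{A.2}
$$

*Proof.* Constants may depend on $K$. Let $\delta\le1/K$ and suppose $X_i(s)=z$. Then $X_i\ge e^{-\alpha}z$ for one unit of time. The sum of the marks at $i$ during $(s,s+\delta]$ dominates a compound Poisson variable with mean $e^{-\alpha}z\delta$. By Chebyshev's inequality, a neighbour $j$ has $X_j(s+\delta)\ge c\delta z$, except with probability $C/(\delta z)$. Iterate along a shortest path from $i$ to any node $j$, of length $r$. Except with conditional probability $C/(\delta^rz)$,
$$
X_j(s+t)\ge c\,\delta^rz\qquad\text{for all }t\in[K\delta,2]. \tag{A.3}
$$

Take $s=0$ and $\delta=\eta/(Kv)$. If $\delta^rX_i(0)$ exceeds a large constant depending on $\eta$, then (A.3) gives (A.1) for this pair, with failure probability at most $\eta/(2K^2)$. Otherwise the right side of (A.1) is negative once $C_\eta$ is large.

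For (A.2), let $u$ be the positive eigenvector of $M_B$ with largest entry $1$. Its entries are bounded below, since $wu_i\ge w_0u_j$ for neighbours. The process $e^{-\gamma_Bt}\langle u,X(t)\rangle$ is the sum of its initial value, a bounded increasing function and a martingale. Hence $\mathbb E|X(t)|\le C(1+|X(0)|)e^{\gamma_Bt}$, and the variance of the martingale is at most
$$
C\int_0^\infty e^{-2\gamma_Bt}\big(1+\mathbb E|X(t)|\big)dt\le C(1+|X(0)|).
$$
For $|X(0)|\ge1$, Doob's inequality gives $|X(t)|\ge ce^{\gamma_Bt}|X(0)|$ for all $t$, except with probability $C/|X(0)|$. Now apply (A.3) with $\delta=1/K$ at times $s=0,1,\dots$, each time from the largest coordinate. The additional failure probabilities sum to at most $C/|X(0)|$. This proves (A.2) with failure probability at most $\eta/4$ when $|X(0)|\ge x_0(\eta)$.

From a smaller state, baseline attacks raise $|X|$ to $x_0$ by a fixed time $t_0(\eta)$, except with probability $\eta/4$. Restart the argument when this happens. Enlarging $C_\eta$ absorbs the delay and makes (A.2) trivial for $t\le t_0+1$. ∎

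Suppose now that the lower bound in Theorem 5.1 fails. Then there are $0<\theta'<\theta<(k+1)\sigma/2$ and, along a subsequence, policies with $a\le n^{\theta'}$. Considering $j<k$ and $j\ge k$ separately in (5.1) shows that $\chi(\theta)<\sigma$. We shall prove that $\sigma\le\chi(\theta)$.

Fix a large even $b$ and pack the box with disjoint cubes $B$ of side $b$, covering $n-o(n)$ nodes. Put $K=b^d$ and $\lambda=\log v$. By (4.2), $\gamma_B\ge\gamma-2dw/b\ge\gamma/2$. Each cube has a perfect matching, so its independent sets have at most $K/2$ nodes. By (2.3),
$$
s_j(B)\ge(j+1)K/2,\qquad j\ge1. \tag{A.4}
$$

*Step 1: cutting time into pieces.* Let $T$ be a multiple of $\lambda$. For each cube, cut $[0,T]$ at its $R_B$ resets and at the multiples of $\lambda$, obtaining $I_B$ pieces. A piece is *bad* if it is shorter than $\eta/v$, or if the conclusion of Lemma A.1 fails for the free process started at its left end. Otherwise it is *good*. Let $I_B'$ be the number of bad pieces. Then
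$$
\mathbb E\sum_BI_B\le CvT,\qquad\mathbb E\sum_BI'_B\le C\eta vT, \tag{A.5}
$$
with $C$ independent of $\eta$.

The first bound holds because $\sum_BI_B\le R+nT/\lambda$ and $n/\lambda=O(v)$. For the second, the left ends are stopping times, so failures of the lemma contribute at most $\eta\,\mathbb E\sum_BI_B$. A piece shorter than $\eta/v$ has as an endpoint a ring lying within $\eta/v$ of another ring or of a multiple of $\lambda$. The expected number of such rings is $O(\eta vT)$, and each ring is an endpoint of at most two pieces in all.

*Step 2: growth on long pieces.* Call $B$ *low* when $\max_{i\in B}y_i<\theta\lambda$, and let $T_B$ be the time it spends low in $[0,T]$. Call a piece *long* if its length is at least $1$. For a good long piece $[s,t]$, put
$$
p=\theta\lambda\wedge\max_{i\in B}y_i(s),\qquad p'=\theta\lambda\wedge\min_{i\in B}y_i(t-).
$$
By (A.2), $p'\ge\theta\lambda\wedge(p+\gamma_B(t-s)-C_\eta)$. Also by (A.2), the low time in the piece is at most the smaller of $t-s$ and $1+(\theta\lambda-p+C_\eta)/\gamma_B$. Therefore
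$$
\gamma_B\cdot(\text{low time in the piece})\le p'-p+C_\eta+\gamma. \tag{A.6}
$$

*Step 3: the drop between long pieces.* Consider two consecutive good long pieces. The *drop* between them is $p'$ of the first minus $p$ of the second. It never exceeds $\theta\lambda$.

Suppose that all pieces between them are good, and hence shorter than $1$. Let $r$ resets in $B$ separate them, counting those at the adjoining endpoints, and let $J$ be the length of a shortest evasion of these resets in $B$. Apply (A.1) along this evasion, standing still where no move is needed. The drop is at most $\min(J,\theta)\lambda$, plus $C_\eta$ for each intervening piece. If $J\ge1$, then $r\ge(J+1)K/2$ by (A.4). In all cases,
$$
\min(J,\theta)\le\chi(\theta)\,r/K .
$$

*Step 4: summation.* Sum (A.6) over the good long pieces. The differences $p'-p$ telescope to the sum of the drops, plus at most $\theta\lambda$. The other good pieces are shorter than $1$, and bad pieces have length at most $\lambda$. After enlarging $C_\eta$, we obtain
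$$
\gamma_BT_B\le\frac{\chi(\theta)\lambda R_B}K+C_\eta I_B+(\theta+\gamma)\lambda(I'_B+1). \tag{A.7}
$$
A cube that is not low carries excitation at least $v^\theta-1$. Since $a\le n^{\theta'}$,
$$
\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_B(T-T_B)\le\frac{na}{v^\theta-1}=o(n).
$$
Multiply (A.7) by $K/T$, sum over the cubes, take expectations and let $T\to\infty$. By (A.5) and $\mathbb E\sum_BR_B\le vT$,
$$
(\gamma-2dw/b)\,(n-o(n))\le\chi(\theta)\lambda v+CKC_\eta v+CK\eta\lambda v .
$$
Now $\lambda v\sim\gamma n/\sigma$ and $v=o(n)$. Divide by $n$ and let $n\to\infty$, then $\eta\to0$, and finally $b\to\infty$. This gives $\sigma\le\chi(\theta)$, which is the required contradiction. ∎
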